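# Geodesic Motion and Exact Rates of Monitored Accelerated Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated proximal gradient method (APG) is often safeguarded by a monitor, which compares the extrapolated step with a plain gradient step and keeps the better one. This preserves the worst-case rate $O(1/k^2)$. We ask how often the monitor overrules the extrapolation, and what that costs. For smooth objectives we show that the two monitored methods of Li and Lin and the monotone APG of Beck and Teboulle share one small-stepsize limit. It switches between Nesterov's differential equation and geodesic motion on level sets. At a planar minimizer with condition number $\kappa>1$, the fraction of accepted steps tends to $1/\kappa$ and the decay exponent falls from $3$ to exactly $2+\frac{2}{\kappa+1}$, unless the trajectory hits the minimizer. A strict loss occurs in every dimension when the Hessian has distinct eigenvalues. We also obtain exact rates for the iterates at a fixed stepsize. On an explicit convex function where APG has exponent at least $4$ and gradient descent has exponent $2$, the monitored method has exponent $2+\frac{6}{2\kappa+1}$.

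## 1 Introduction

Many models in sparse learning and image processing have the form

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)=f(\mathbf x)+g(\mathbf x),\tag{1}$$

where $f$ is smooth and $g$ has a simple proximal mapping. APG [1, 2] solves convex instances at the rate $O(1/k^2)$, but its extrapolation can increase $F$. Beck and Teboulle [3] made it monotone by refusing such steps. Li and Lin [4] introduced a stronger safeguard, the *monitor*: an extrapolated step is accepted only if it is at least as good as a proximal gradient step. They proved that all accumulation points are then critical, even for nonconvex $f$ and $g$, and that the convex rate survives. They also gave a nonmonotone version designed to call the monitor less often.

Later work on such methods has concentrated on upper bounds, for example under the Kurdyka–Łojasiewicz property [5] or strong convexity [6, 7]. These bounds do not say how often a step is rejected, or whether rejections slow the method down.

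The usual APG is understood in more detail. Su, Boyd and Candès [8] showed that its small-stepsize limit is $\ddot{\mathbf x}+\frac3s\dot{\mathbf x}+\nabla f(\mathbf x)=0$, and that the error on strongly convex quadratics decays like $s^{-3}$. The influence of local geometry on this equation and its discretization is studied in [9, 10, 11]. Peng, Liu and Wang [12] derive differential equations for another accelerated scheme by Taylor expansion. We know of no continuous model that retains the monitor's decision to accept or reject.

In this paper we derive such a model for $g=0$ and use it to compute exact rates. A restart [13] erases the momentum, whereas a rejection keeps it. While the iterate waits, the gradient turns the stored momentum until it is tangent to the level set. The iterate then travels along the level set without descending, and resumes its descent only when enough momentum has been lost. Table 1 shows the result.

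Table 1: Exponents $\gamma$ for which the error is $(\text{time})^{-\gamma+o(1)}$, at planar minimizers whose level curves are ellipses of condition number $\kappa>1$. The entries for the usual APG and the previous guarantee (for convex $f$) are upper bounds on the error.

| Minimizer | Usual APG | Monitored, previous guarantee [4] | Monitored, exact | Accepted steps |
|---|---|---|---|---|
| quadratic (small-stepsize limit) | $3$ | $2$ | $2+\frac{2}{\kappa+1}$ | $1/\kappa$ |
| quartic (fixed stepsize) | $4$ | $2$ | $2+\frac{6}{2\kappa+1}$ | $1/\kappa$ |

Our contributions are as follows.

1. We identify the limit of the monitored methods for smooth, possibly nonconvex objectives. We prove that it is unique away from critical points, and that it follows geodesics of level sets while the monitor is active.
2. At a nondegenerate minimizer we determine its exact rate and acceptance frequency in the plane. In every dimension we bound the loss from below in terms of the gaps in the Hessian spectrum.
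3. We transfer the planar results to the iterates. At degenerate minimizers they hold as $k\to\infty$ with the stepsize fixed.

## 2 Preliminaries

### 2.1 Basic Assumptions

We take $g=0$ and $n\ge2$. We assume that $f$ is $C^\infty$ and coercive and that $\nabla f$ is $L$-Lipschitz. Convexity is assumed only where stated. The letters $c$ and $C$ denote positive constants, and $\asymp$ denotes equality up to such factors.

### 2.2 Shape of a Minimizer

**Definition 1.** *A local minimizer $\mathbf x^*$, with $f^*=f(\mathbf x^*)$, has order $q$ if the Taylor expansion of $f(\mathbf x^*+\mathbf x)-f^*$ begins with a form $f_0$ of degree $q$ such that $\nabla^2f_0(\mathbf x)\succ0$ for $\mathbf x\ne0$. Its anisotropy is*

$$\Lambda=\max\left\{\frac{\|\nabla f_0(\mathbf x)\|^2}{q\,f_0(\mathbf x)\;\mathbf e^T\nabla^2f_0(\mathbf x)\mathbf e}:\ \mathbf x\ne0,\ \|\mathbf e\|=1,\ \mathbf e\perp\nabla f_0(\mathbf x)\right\}.\tag{2}$$

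Order $2$ means that the minimizer is nondegenerate. If $f_0=(\mathbf x^TH\mathbf x)^{q/2}$, the quotient in (2) is $\|H\mathbf x\|^2/(\mathbf x^TH\mathbf x\cdot\mathbf e^TH\mathbf e)$, so $\Lambda$ is the condition number $\kappa$ of $H$.

In the plane, the quotient is the radius of curvature of a level curve of $f_0$ divided by the distance from the origin to its tangent. Both lengths integrate to the perimeter over the normal angle. Hence $\Lambda\ge1$, with equality only for circles centered at the origin.

### 2.3 Review of the Monitored APGs

The monotone APG of [4] starts from $\mathbf z_1=\mathbf x_1=\mathbf x_0$, $t_0=0$, $t_1=1$ and iterates

$$\mathbf y_k=\mathbf x_k+\frac{t_{k-1}}{t_k}(\mathbf z_k-\mathbf x_k)+\frac{t_{k-1}-1}{t_k}(\mathbf x_k-\mathbf x_{k-1}),\tag{3}$$

$$\mathbf z_{k+1}=\mathbf y_k-\alpha\nabla f(\mathbf y_k),\qquad \mathbf v_{k+1}=\mathbf x_k-\alpha_x\nabla f(\mathbf x_k),\tag{4}$$

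$$t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\tag{5}$$

$$\mathbf x_{k+1}=\begin{cases}\mathbf z_{k+1},&\text{if }f(\mathbf z_{k+1})\le f(\mathbf v_{k+1}),\\ \mathbf v_{k+1},&\text{otherwise.}\end{cases}\tag{6}$$

We assume $0\le\alpha_x\le\alpha<1/L$. The choice $\alpha_x=0$ gives the method of [3]. Always taking $\mathbf x_{k+1}=\mathbf z_{k+1}$ gives the usual APG.

The nonmonotone APG of [4] fixes $\eta\in[0,1)$ and $\delta_0>0$, and lets $c_k$ be the average of $f(\mathbf x_j)$, $1\le j\le k$, with weights $\eta^{k-j}$. It accepts $\mathbf z_{k+1}$ at once if $f(\mathbf z_{k+1})\le c_k-\delta_0\|\mathbf z_{k+1}-\mathbf y_k\|^2$. Otherwise it computes $\mathbf v_{k+1}$ and applies (6).

For both methods we put $a_k=1$ if $\mathbf z_{k+1}$ is accepted and $a_k=0$ if not. The *momentum* is $\mathbf p_k=(\mathbf y_k-\mathbf x_k)/\sqrt\alpha$.

## 3 Dynamics of the Monitor

We first derive the limit system, then compute its rate, and then return to the iterates. The proofs are in the Supplementary Material.

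### 3.1 The Monitored Flow

Write $S=\langle\nabla f(\mathbf x),\mathbf p\rangle$. A *monitored flow* consists of locally Lipschitz functions $\mathbf x(s),\mathbf p(s)$ on $[0,\infty)$ and a measurable function $a(s)\in[0,1]$ such that $\mathbf x(0)=\mathbf x_0$, $\mathbf p(0)=0$ and, almost everywhere,

$$\dot{\mathbf x}=a\mathbf p,\qquad\dot{\mathbf p}=-\nabla f(\mathbf x)-\frac{1+2a}{s}\,\mathbf p,\qquad S\le0,\qquad(1-a)S=0.\tag{7}$$

**Theorem 1.** *Consider the monotone or the nonmonotone APG, and assign iteration $k$ the time $s=k\sqrt\alpha$.*

1. *Every sequence of stepsizes $\alpha\to0$ has a subsequence along which $(\mathbf x_k,\mathbf p_k)$ converges to a monitored flow, uniformly on bounded time intervals, and $\sqrt\alpha\sum_{k\le s/\sqrt\alpha}a_k\to\int_0^sa$.*
2. *The flow is unique until it first meets a critical point of $f$. Before that time no subsequence is needed.*
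3. *Where $S<0$, the flow solves $\ddot{\mathbf x}+\frac3s\dot{\mathbf x}+\nabla f(\mathbf x)=0$. On an interval where $S=0$ and $\nabla f(\mathbf x)\neq0$, it follows a geodesic of a level set of $f$, and*

$$a=\frac{\|\nabla f(\mathbf x)\|^2}{\mathbf p^T\nabla^2f(\mathbf x)\mathbf p}.\tag{8}$$

Thus $a(s)$ is the local frequency of accepted steps. We call a time with $S=0$ a *contact time*, and a maximal interval with $S<0$ a *flight*. The objective decreases only during flights. The parameter $\eta$ does not appear in (7), so relaxing monotonicity has no effect on the limit.

### 3.2 Convergence Rate at a Nondegenerate Minimizer

Near a minimizer of order $q$, the relevant quantity is

$$R=\frac{\|\mathbf p\|^2}{q\,(f(\mathbf x)-f^*)}.$$

Consider the plane. If $R>\Lambda$, then (8) gives $a<1$ on the whole level curve. The flow stays on the curve while friction reduces $R$. If $R<\Lambda$, a flight occurs within one revolution and raises $R$. This drives $R$ to $\Lambda$.

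**Theorem 2.** *Let $n=2$. Suppose that the flow never meets a critical point and converges to a nondegenerate local minimizer whose Hessian has condition number $\kappa>1$. Then $R(s)\to\kappa$, and*

$$f(\mathbf x(s))-f^*=s^{-2-\frac2{\kappa+1}+o(1)},\qquad\frac1s\int_0^sa\to\frac1\kappa.\tag{9}$$

Without the monitor, the error is at most $s^{-3+o(1)}$ for every $\kappa$. So keeping the better of two points at each step worsens the exponent. Since every rejection requires $\mathbf v_{k+1}$, the nonmonotone APG calls its monitor in a limiting fraction of at least $1-1/\kappa$ of the iterations.

In higher dimensions the level sets are asymptotically ellipsoids. Using the integrability of their geodesic flow, we show that two eigendirections must oscillate at the same mean frequency. If their eigenvalues differ, this requires many rejections.

**Theorem 3.** *Suppose that the flow never meets a critical point and converges to a local minimizer whose Hessian has eigenvalues $0<\lambda_1<\dots<\lambda_n$. Let $G=\min_i\lambda_{i+1}/\lambda_i$ and $\Gamma=\max\{\sqrt G,\,4G/\pi^2\}>1$. Then*

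$$\limsup_{s\to\infty}\frac{\log(f(\mathbf x(s))-f^*)}{\log s}\ge-2-\frac2{\Gamma+1}>-3,\qquad\limsup_{s\to\infty}\frac1s\int_0^sa\le\frac1\Gamma.\tag{10}$$

### 3.3 Convergence Rate with a Fixed Stepsize

Theorem 1 covers only $O(1/\sqrt\alpha)$ iterations. We now show that the planar behavior lasts much longer. We say that the flow makes an *$\varepsilon_0$-near miss* of $\mathbf x^*$ if, before meeting any critical point, it has a contact time $s_0$ at which

$$R\ge\Lambda+1,\qquad0<\|\mathbf x-\mathbf x^*\|\le\varepsilon_0\min\{1,\,s_0\|\mathbf p\|\}.\tag{11}$$

**Theorem 4.** *Let $n=2$, let $\mathbf x^*$ have order $q$ and anisotropy $\Lambda>\max\{1,q-3\}$, and put*

$$\gamma=\frac{2q(\Lambda+2)}{q\Lambda+2}=2+\frac{4(q-1)}{q\Lambda+2}.$$

*There is $\varepsilon_0>0$ such that the following holds for the monotone APG whenever the flow from $\mathbf x_0$ makes an $\varepsilon_0$-near miss of $\mathbf x^*$.*

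1. *If $q=2$, the flow satisfies the assumptions of Theorem 2. For every $\varepsilon>0$ there are $s_1,c,C>0$ such that, for all small $\alpha$ and all $s_1/\sqrt\alpha\le k\le c/\alpha$,*

$$C^{-1}(k\sqrt\alpha)^{-\gamma-\varepsilon}\le f(\mathbf x_k)-f^*\le C(k\sqrt\alpha)^{-\gamma+\varepsilon}.\tag{12}$$

2. *If $q\ge4$, then for every sufficiently small fixed $\alpha$ we have $\mathbf x_k\to\mathbf x^*$ and, as $k\to\infty$,*

$$f(\mathbf x_k)-f^*=k^{-\gamma+o(1)},\qquad\frac1k\sum_{j\le k}a_j\to\frac1\Lambda.\tag{13}$$

The range in (12) extends to order $1/\alpha$ iterations, where the linear convergence of plain gradient steps begins to act. For $q\ge4$, the condition $\Lambda>q-3$ is equivalent to $\gamma<2q/(q-2)$. The usual APG attains the latter exponent. This is essentially known from [10, 11], and we include a proof for the sequence (5).

**Proposition 1.** *If $f$ is convex and its minimizer has order $q\ge4$, the usual APG satisfies $f(\mathbf x_k)-f^*\le k^{-2q/(q-2)+o(1)}$.*

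## 4 Examples

Let $\kappa>1$, $Q=x_1^2+\kappa x_2^2$ and $f=\psi(Q)$, where

$$\psi(Q)=Q\qquad\text{or}\qquad\psi(Q)=\sqrt{1+Q^2}-1.$$

Both functions are convex and satisfy Section 2.1. Their minimizers have orders $2$ and $4$, respectively, and $\Lambda=\kappa$. We verify (11) for $\mathbf x_0=(b_1,b_2)$, where $b_2$ is chosen large and then $b_1\neq0$ is chosen small.

Until the first positive contact time,

$$\ddot x_1+\tfrac3s\dot x_1+2\psi'(Q)x_1=0,\qquad\ddot x_2+\tfrac3s\dot x_2+2\kappa\psi'(Q)x_2=0.$$

First let $b_1=0$. As $b_2\to\infty$, the solution $x_2/b_2$ of these equations tends to the Bessel profile $2J_1(\sqrt{2\kappa}s)/(\sqrt{2\kappa}s)$, which changes sign. So for large $b_2$, the coordinate $x_2$ has a first zero $\bar s$, and $\dot x_2<0$ on $(0,\bar s]$.

Now let $b_1\to0$. The first positive contact time tends to $\bar s$. At that time $\mathbf x\to0$, while $\mathbf p$ has a nonzero limit. Moreover, $x_1/b_1$ tends to a solution of a linear equation that has no zero on $[0,\bar s]$, by Sturm comparison with $x_2$. Hence $\mathbf x\ne0$ at the contact time, and (11) holds.

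We draw three conclusions.

1. Theorems 2 and 4 apply to an open set of starting points.
2. On the second function, the monotone APG has exponent $2+\frac6{2\kappa+1}$ and the usual APG has exponent at least $4$. Gradient descent has exponent $2$, since its decrease per step is $\asymp f^{3/2}$. For $\kappa=10$, the monitor rejects nine steps in ten and the exponent is $16/7$. As $\kappa\to\infty$, the gain in the exponent over gradient descent disappears.
3. The stepsize only needs to be small relative to the curvature in the plane of motion. Adding a stiff third coordinate that starts at zero leaves the iterates unchanged and can make $\alpha L$ arbitrarily close to $1$.

## 5 Conclusions

The monitor turns the oscillations of APG into geodesic motion on level sets, and this makes the rate depend on their shape. The loss comes from feeding the monitor's decision back into (3). If $\mathbf z_k$ is instead generated by the usual APG, rule (6) still gives a monotone sequence that never trails $\mathbf z_k$.

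Our results assume $g=0$ and constant stepsizes. The exact exponents are planar, and Theorem 3 is weak when two eigenvalues are close. We have not proved that the starting points whose flow hits the minimizer form a null set.

# Supplementary Material

We write $h=\sqrt\alpha$. From Section B on, we normalize $\mathbf x^*=0$ and $f^*=0$.

## A The Monitored Flow

**Proof of Theorem 1.** *Convergence.* Both methods satisfy

$$\begin{aligned}\mathbf x_{k+1}-\mathbf x_k&=ha_k\big(\mathbf p_k-h\nabla f(\mathbf y_k)\big)-(1-a_k)\alpha_x\nabla f(\mathbf x_k),\\ t_{k+1}\mathbf p_{k+1}&=(t_k-a_k)\big(\mathbf p_k-h\nabla f(\mathbf y_k)\big)+(1-a_k)\tfrac{\alpha_x}{h}\nabla f(\mathbf x_k).\end{aligned}\tag{14}$$

Since $t_{k+1}-t_k\to\frac12$, we have $(t_k-a_k)/t_{k+1}=1-(1+2a_k+o(1))/k$.

For the monotone method, put $c_k=f(\mathbf x_k)$ and $\eta=0$. In both methods, $c_{k+1}$ is a convex combination of $c_k$ and $f(\mathbf x_{k+1})$ with weight at most $\eta$ on $c_k$. Induction gives

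$$f(\mathbf x_{k+1})\le c_{k+1}\le c_k,\qquad c_{k+1}-f(\mathbf x_{k+1})\le\eta\big(c_k-f(\mathbf x_{k+1})\big).\tag{15}$$

So $\mathbf x_k$ stays in a fixed compact set, and (14) gives $\|\mathbf p_{k+1}\|\le(1+Lh^2)\|\mathbf p_k\|+Ch$. For $kh\le T$ it follows that $\|\mathbf p_k\|\le Ckh$. Hence the increments of $\mathbf x_k$ and $\mathbf p_k$ are $O(h)$.

Along a subsequence, their interpolants converge locally uniformly and $a_k$ converges weak-$*$. The equations (14) are affine in $a_k$, so the limit satisfies the two differential equations in (7). Consequently

$$\dot S=a\,\mathbf p^T\nabla^2f\,\mathbf p-\|\nabla f\|^2-\frac{1+2a}{s}S.\tag{16}$$

With $S_k=\langle\nabla f(\mathbf x_k),\mathbf p_k\rangle$, Taylor's formula gives

$$f(\mathbf z_{k+1})-f(\mathbf v_{k+1})=hS_k+O(h^2).\tag{17}$$

Both methods accept when the left side is negative, so $a=1$ almost everywhere on $\{S<0\}$. By (15), $c_k-f(\mathbf x_k)=O(h)$, so $f(\mathbf x(s))$ is nonincreasing. On $\{S>0\}$ we therefore have $a=0$, and then $\dot S<0$ by (16). As $S(0)=0$, this set is empty.

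*Geodesics.* Almost everywhere on $\{S=0\}$ we have $\dot S=0$. If $\nabla f\neq0$, then (16) gives $a>0$, $\mathbf p\ne0$ and (8). On a contact interval, $f$ is constant and the unit tangent $\mathbf e=\mathbf p/\|\mathbf p\|$ satisfies $\dot{\mathbf e}=-\nabla f/\|\mathbf p\|$. This vector is normal to the level set, so the path is a geodesic. The assertion for $S<0$ follows from $a=1$.

*Uniqueness.* The second equation in (7) gives

$$\mathbf p(s)=-\int_0^s\exp\Big(-\int_\tau^s\frac{1+2a(\tau')}{\tau'}d\tau'\Big)\nabla f(\mathbf x(\tau))\,d\tau.$$

If $\nabla f(\mathbf x_0)\neq0$, then $S<0$ for small $s>0$. There $a=1$, the kernel is $(\tau/s)^3$, and Gronwall's inequality gives uniqueness.

Now consider a positive time at which $\nabla f\ne0$. Suppose that $S<0$, or that $S=0$ and $\mathbf p^T\nabla^2f\,\mathbf p<\|\nabla f\|^2$. By (16), $S<0$ immediately afterwards, and the flow solves a smooth equation.

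In the remaining case $\mathbf p^T\nabla^2f\,\mathbf p>0$, and we use the standard argument for reflected equations [14]. Put

$$\mathbf u=\mathbf x+\tfrac s2\mathbf p,\qquad\mathbf e=\mathbf p/\|\mathbf p\|,\qquad\xi=\langle\nabla f(\mathbf x),\mathbf e\rangle.$$

These are smooth local coordinates. Indeed, $\mathbf x=\mathbf u-\frac s2\|\mathbf p\|\mathbf e$, and $\xi$ determines $\|\mathbf p\|$ by the implicit function theorem.

The derivatives $\dot{\mathbf u}=-\frac s2\nabla f$ and $\dot{\mathbf e}=-(I-\mathbf e\mathbf e^T)\nabla f/\|\mathbf p\|$ do not involve $a$. So $\zeta=(\mathbf u,\mathbf e,\xi)$ satisfies $\dot\zeta=B(s,\zeta)-(0,0,\ell)$ with $B$ smooth, where

$$\ell=(1-a)\|\mathbf p\|\,\mathbf e^T\nabla^2f\,\mathbf e\ge0,\qquad\xi\le0,\qquad\ell\xi=0.$$

Two solutions satisfy $(\xi-\xi')(\ell-\ell')\ge0$, and hence $\frac d{ds}\|\zeta-\zeta'\|^2\le C\|\zeta-\zeta'\|^2$. They therefore coincide. ∎

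## B Motion without Friction

Near a minimizer of order $q$, rescaling leads to the system

$$\dot{\mathbf x}=a\mathbf p,\qquad\dot{\mathbf p}=-\nabla f_0(\mathbf x),\qquad S\le0,\qquad(1-a)S=0,\tag{18}$$

where $a\in[0,1]$, and $S$ and $R$ are formed with $f_0$. The energy $f_0+\frac12\|\mathbf p\|^2$ is conserved, $f_0$ is nonincreasing and $R$ is nondecreasing. We call a solution *sliding* if $f_0$ is a positive constant on it. In that case $S=0$.

**Lemma 1.**

1. *A solution of (18) that starts with $\mathbf x\neq0$, $S=0$ and $R\ge\Lambda$ is sliding from then on.*
2. *On a sliding solution, the integral of $a$ over an interval of length $T$ is $T/R+O(1)$.*
3. *If $n=2$, a sliding solution on an unbounded interval has $R\ge\Lambda$.*
4. *If $q=2$ and the eigenvalues are as in Theorem 3, a sliding solution on an unbounded interval has $R\ge\Gamma$.*

**Proof.** 1. Locally in time, $\mathbf p$ lies within $C|S|$ of a vector of the same length orthogonal to $\nabla f_0$. By (2) and $R\ge\Lambda$, we get $\mathbf p^T\nabla^2f_0\,\mathbf p\ge\|\nabla f_0\|^2-C|S|$. Where $S<0$ we have $a=1$, so $\frac d{ds}|S|\le C|S|$. Thus $S$ remains zero.

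2\. Integrate $\frac d{ds}\langle\mathbf x,\mathbf p\rangle=a\|\mathbf p\|^2-qf_0$.

3\. Formula (8) holds with $f_0$, so the speed $a\|\mathbf p\|$ is bounded below. The tangent vector $\mathbf p$ is continuous and nonzero, so $\mathbf x$ traverses the whole level curve. The condition $a\le1$ along that curve is equivalent to $R\ge\Lambda$.

4\. Write $f_0=\frac12\sum\lambda_ix_i^2$. Each pair $(x_i,p_i)$ solves a linear system, so it vanishes either always or never. We delete the vanishing pairs, which cannot decrease $G$. Put $l_{ij}=x_ip_j-x_jp_i$ and consider the classical integrals of the geodesic flow on an ellipsoid [15]:

$$I_i=2f_0\,p_i^2+\sum_{j\ne i}\frac{l_{ij}^2}{\lambda_i^{-1}-\lambda_j^{-1}}.$$

From $\dot l_{ij}=(\lambda_i-\lambda_j)x_ix_j$ we obtain $\dot I_i=-2\lambda_ix_i^2S=0$. Lagrange's identity gives $\sum\lambda_iI_i=S^2=0$. Also $I_1\ge2f_0p_1^2$, and $p_1$ is not identically zero, so $I_1>0$. Hence $I_i>0\ge I_{i+1}$ for some $i$.

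We claim that $l_{i,i+1}$ never vanishes. Otherwise $(x_{i+1},p_{i+1})=\beta(x_i,p_i)$ at some time, with $\beta\ne0$. For $j\ne i,i+1$, the function $b\mapsto1/(b-\lambda_j^{-1})$ is decreasing on $[\lambda_{i+1}^{-1},\lambda_i^{-1}]$. This gives $I_{i+1}\ge\beta^2I_i>0$, a contradiction.

Let $\varphi_j$ be a continuous polar angle of $(p_j,\sqrt{\lambda_j}x_j)$. This vector lies in the same quadrant as $(p_j,x_j)$, so the claim shows that $\varphi_{i+1}-\varphi_i$ is bounded. On the other hand,

$$\dot\varphi_j=\sqrt{\lambda_j}\,(a\cos^2\varphi_j+\sin^2\varphi_j)\in\big[a\sqrt{\lambda_j},\sqrt{\lambda_j}\big].$$

By part 2, $\varphi_i$ therefore increases by at least $T\sqrt{\lambda_{i+1}}/R-O(1)$ in time $T$. It also increases by at most $T\sqrt{\lambda_i}$. Hence $R\ge\sqrt G$.

The same estimate shows that $p_i$ has at least $T\sqrt{\lambda_{i+1}}/(\pi R)-O(1)$ zeros in time $T$. It solves $\ddot p_i+\lambda_iap_i=0$. Lyapunov's inequality [16] states that $|J|\int_J\lambda_ia\ge4$ on each interval $J$ between two zeros. By the Cauchy–Schwarz inequality and part 2, there are at most $\frac T2\sqrt{\lambda_i/R}+O(1)$ zeros. Hence $R\ge4G/\pi^2$. ∎

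We also record a consequence of (2) for $f$ itself. Let $\sigma=S/(\|\nabla f\|\|\mathbf p\|)$. For each $\delta>0$ there is $c>0$ such that

$$0<\|\mathbf x\|\le c,\quad|\sigma|\le c,\quad R\ge\Lambda+\delta\quad\Longrightarrow\quad\mathbf p^T\nabla^2f\,\mathbf p\ge(1+c)\|\nabla f\|^2.\tag{19}$$

By (16), no flight of (7) can begin at a point with $0<\|\mathbf x\|<c$ and $R>\Lambda+\delta$.

## C Nondegenerate Minimizers

**Proof of Theorems 2 and 3.** Let $\kappa$ be the condition number of the Hessian. Put $R_*=\kappa$ for Theorem 2 and $R_*=\Gamma$ for Theorem 3. Define

$$E=f+\tfrac12\|\mathbf p\|^2,\qquad r=\frac fE=\frac1{1+R},\qquad\mathcal E=s^2f+2\big\|\mathbf x+\tfrac s2\mathbf p\big\|^2.$$

The last function is the Lyapunov function of [8]. Using $(1-a)S=0$, we find

$$\dot E=-\frac{1+2a}s\|\mathbf p\|^2,\qquad\dot{\mathcal E}=2s\big(f-\langle\nabla f,\mathbf x\rangle\big).$$

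As $s\to\infty$, we have $\|\mathbf x\|^2=O(E)$ and $\langle\nabla f,\mathbf x\rangle=(2+o(1))f$. Therefore

$$\mathcal E=(1+o(1))s^2E,\qquad\frac{d\log\mathcal E}{d\log s}=-2r+o(1),\tag{20}$$

$$\frac{\langle\mathbf x,\mathbf p\rangle}{2E}=O(1),\qquad\frac d{ds}\frac{\langle\mathbf x,\mathbf p\rangle}{2E}=a(1-r)-r+o(1).\tag{21}$$

Let $s_j\to\infty$. Since $|\dot E|\le6E/s$, the functions $(\mathbf x,\mathbf p)(s_j+\cdot)/\sqrt{E(s_j)}$ have a subsequence converging locally uniformly to a solution of (18) on $\mathbb R$ with energy $1$. Along it, $r$ converges to $f_0$.

*Upper bound on $r$.* Choose $s_j$ with $r(s_j)\to\bar r:=\limsup r$. In the limit, $f_0$ is nonincreasing, at most $\bar r$, and equal to $\bar r$ at time $0$. So $f_0=\bar r$ on $(-\infty,0]$. Either $\bar r=0$ or Lemma 1 applies, and in both cases

$$\bar r\le\frac1{1+R_*}<\frac12.$$

By (20), $E\ge s^{-2-2/(1+R_*)+o(1)}$. Averaging (21) gives $\limsup\frac1s\int_0^sa\le\bar r/(1-\bar r)\le1/R_*$.

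*Flights.* On a late flight, the derivative in (21) is at least $1-2\bar r+o(1)$, which is bounded away from zero. So late flights have bounded duration. Flights occur at arbitrarily late times because $f$ is positive and tends to zero. By (19), they begin with $r\ge1/(1+\kappa)-o(1)$. At these times $f\asymp E$, which completes the proof of Theorem 3.

*The planar case.* Now $R_*=\kappa$, so late flights begin with $S=0$ and $R=\kappa+o(1)$. Rescale at their initial times. By Lemma 1.1, every limit is sliding from time $0$ on. Since the durations are bounded, $r=1/(1+\kappa)+o(1)$ uniformly on late flights.

On an interval containing no flight, $f$ is constant and $E$ is nonincreasing, so $r$ is nondecreasing. Together with the upper bound, this gives $r\to1/(1+\kappa)$. Now (9) follows from (20) and (21). ∎

Relations (20) and (21) also hold for the unmonitored equation, where $a\equiv1$. There (21) shows that $r$ has mean $\frac12$, and (20) recovers $E=s^{-3+o(1)}$.

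## D Fixed Stepsizes

Let $n=2$ and $\Lambda>1$, and consider the monotone APG. Write $f_k,S_k,R_k,\sigma_k,E_k$ for the values at $(\mathbf x_k,\mathbf p_k)$, and put

$$\mu_k=h\|\mathbf x_k\|^{q/2-1},\qquad\omega_k=\|\mathbf x_k\|+\frac1{k\mu_k}+k\mu_k^2.$$

The method is invariant under the substitution

$$(\mathbf x,\mathbf p,f,h)\mapsto\big(\mathbf x/\rho,\ \mathbf p/\rho^{q/2},\ f(\rho\,\cdot)/\rho^q,\ h\rho^{q/2-1}\big),$$

with $\alpha_x/\alpha$ unchanged. Suppose that $|R_k-\Lambda|\le1$ and that $\omega_k$ is small, and take $\rho\asymp\|\mathbf x_k\|$. In the new units, $f$ is $C^3$-close to $f_0$ on bounded sets, the quantities $\|\mathbf x_k\|,\|\mathbf p_k\|,f_k$ are $\asymp1$, and $h\asymp\mu_k$. Moreover $h^2=o(1/k)$ and $1/k=o(h)$. Here $o(\cdot)$ refers to $\omega_k\to0$, uniformly in the stepsizes.

In these units (17) holds, and (14) gives

$$\begin{aligned}\mathbf x_{k+1}&=\mathbf x_k+ha_k\mathbf p_k+O(h^2),\\ \mathbf p_{k+1}&=\mathbf p_k-h\nabla f(\mathbf x_k)-\tfrac{1+2a_k}k\mathbf p_k+o(1/k).\end{aligned}\tag{22}$$

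It follows that

$$S_{k+1}=S_k+h\big(a_k\mathbf p_k^T\nabla^2f(\mathbf x_k)\mathbf p_k-\|\nabla f(\mathbf x_k)\|^2\big)+o(h),\tag{23}$$

$$\begin{aligned}f_{k+1}&=f_k+ha_kS_k+O(h^2),\\ \tfrac12\|\mathbf p_{k+1}\|^2&=\tfrac12\|\mathbf p_k\|^2-hS_k-\tfrac{1+2a_k}k\|\mathbf p_k\|^2+o(1/k).\end{aligned}\tag{24}$$

**Lemma 2.**

1. *For each $\varepsilon\in(0,1]$ there is $\delta>0$, independent of the stepsizes, with the following property. If $|R_{k_0}-\Lambda|\le\delta$, $|\sigma_{k_0}|\le\delta$, and $\omega_k\le\delta$ for $k_0\le k\le m$, then $|R_k-\Lambda|\le\varepsilon$ for these $k$.*
2. *If $|R_k-\Lambda|\le1$ for all large $k$ and $\omega_k\to0$, then $R_k\to\Lambda$.*

**Proof.** Consider a sequence of runs and index ranges $[k_0,m]$ such that $\max_{k_0\le k\le m}\omega_k\to0$ and $|R_k-\Lambda|\le1$ for $k_0\le k<m$. Rescale with $\rho=\|\mathbf x_m\|$, give step $k$ the duration $\mu_k$, and place $m$ at time $0$.

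By (22), $\log\|\mathbf x_k\|$ changes at a bounded rate. So a subsequence converges locally uniformly on an interval with endpoints $-T$ and $0$, where $T\in[0,\infty]$. The limit solves the differential equations in (18), with right sides divided by $\|\mathbf x\|^{q/2-1}$. By (17), $a=1$ where $S<0$ and $a=0$ where $S>0$.

Assume that $T=\infty$ or $S(-T)=0$. If $S>0$ at some time, then backward in time $\mathbf x$ is constant and $S$ grows linearly. This contradicts either the bound on $R$ or $S(-T)=0$. So $S\le0$ and the energy is conserved. As $R$ is bounded, $\|\mathbf x\|\asymp1$. After a bi-Lipschitz change of time, the limit solves (18).

*Claim. If $T=\infty$, the limit is sliding with $R\ge\Lambda$. If also $R>\Lambda$, then $R_m\le(1-1/m)R_{m-1}$ far enough along the subsequence.*

Since $f_0$ is monotone and bounded, a subsequence of translates toward $-\infty$ converges to a sliding solution. By Lemma 1, that solution has $R\ge\Lambda>1$, and its $a$ has mean less than $1$. Hence our limit has $R\ge\Lambda$ throughout and has arbitrarily early contact times. It is sliding by Lemma 1.1.

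Now let $R>\Lambda$. Since $a$ has mean less than $1$, some fixed time interval before $0$ contains a rejected step of every run far enough along the subsequence. On that interval, (19) and (23) show that accepted steps increase $S_k$. At a rejected step, (17) and (23) give $S_k,S_{k+1}\ge-Ch$. Thus $S_{m-1}\ge-Ch$.

By (24), the last step multiplies $\|\mathbf p\|^2$ by at most $1-2/m+o(1/m)$ and multiplies $f$ by at least $1-o(1/m)$. This proves the claim.

Suppose that part 1 fails. Take counterexamples with $\delta\to0$, and let $m$ be the first index with $|R_m-\Lambda|>\varepsilon$. The limit has $|R(0)-\Lambda|=\varepsilon$.

- If $T<\infty$, the limit starts with $S=0$ and $R=\Lambda$, contradicting Lemma 1.1.
- If $T=\infty$, the claim gives $R=\Lambda+\varepsilon$ and $R_m<R_{m-1}\le\Lambda+\varepsilon$, contradicting the choice of $m$.

For part 2, use the ranges $[\lceil m/2\rceil,m]$ of the given run. Their durations tend to infinity because $k\mu_k\to\infty$. The claim gives $\liminf R_m\ge\Lambda$. For each $\varepsilon>0$, it also gives $R_m\le(1-1/m)R_{m-1}$ whenever $m$ is large and $R_m\ge\Lambda+\varepsilon$. Since $\sum1/m=\infty$, the sequence falls below $\Lambda+\varepsilon$ and stays there. ∎

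Let $\mathbf u_k=\mathbf x_k+ht_k\mathbf p_k$, and let $\mathcal E_k=t_{k-1}^2f_k+\|\mathbf u_k\|^2/(2h^2)$ be the Lyapunov function of [3, 4].

**Lemma 3.** *Suppose that $a_{k_0}=1$, and that $|R_k-\Lambda|\le1$ and $\omega_k$ is small for $k_0\le k\le m$. For these $k$ we have $\mathcal E_k=(1+o(1))t_k^2E_k$ and*

$$k\log\frac{\mathcal E_{k+1}}{\mathcal E_k}=-\frac{4(q-1)}{qR_k+2}+o(1),\qquad k\log\frac{E_{k+1}}{E_k}=-\frac{2qR_k(1+2a_k)}{qR_k+2}+o(1).\tag{25}$$

**Proof.** We first show that $S_k\le C\mu_k\|\nabla f(\mathbf x_k)\|\|\mathbf p_k\|$ throughout. By (17) and (23), this holds at an accepted step and at the next index. A rejected step preserves it: in rescaled units the left side falls by at least $ch$, while the right side changes by $O(h^2)$.

At a rejected step, (17) also gives $S_k\ge-Ch$. Hence $(1-a_k)hS_k=O(h^2)$. Adding the two lines of (24) now gives the second relation in (25).

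Next, $\mathbf u_{k+1}=\mathbf u_k-h^2t_k\nabla f(\mathbf y_k)$ and $t_k^2-t_{k-1}^2=t_k$. Together with (24), these yield

$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k&=t_k\big(f_k-\langle\nabla f(\mathbf x_k),\mathbf x_k\rangle\big)-t_k^2(1-a_k)hS_k+O(k^2h^2+kh)\\&=-(q-1+o(1))\,t_kf_k.\end{aligned}$$

Finally, $1/h=o(k)$ implies $\mathcal E_k=(1+o(1))t_k^2E_k$. Since $E_k=(1+qR_k/2)f_k$ and $t_k\sim k/2$, the first relation in (25) follows. ∎

**Proof of Theorem 4.** Fix a small $\varepsilon>0$. By Lemmas 2 and 3 there is $\delta\in(0,1)$ with the following property. If

$$a_{k_0}=1,\qquad|R_{k_0}-\Lambda|\le\delta,\qquad|\sigma_{k_0}|\le\delta,\tag{26}$$

then $|R_k-\Lambda|\le1$ for as long as $\omega_k\le\delta$. Moreover, up to and including the first index with $\omega_k>\delta$,

$$C^{-1}(k/k_0)^{-\gamma-\varepsilon}\le f_k/f_{k_0}\le C(k/k_0)^{-\gamma+\varepsilon},\tag{27}$$

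where $C$ does not depend on the run.

*Reaching (26).* Let $\varepsilon_0$ be small. By (19), after the near miss the flow stays on its level curve until $R$ falls to $\Lambda+\delta/2$, at a time $s_1$. On $[s_0,s_1]$ we have

$$\frac{d\log\|\mathbf p\|}{d\log s}=-(1+2a).$$

So $s_1$ is finite and $R(s)\ge(s_1/s)^2$. By (8), $a\le C/R$, and hence $\int_{s_0}^{s_1}a\,ds/s\le C$. It follows that $s_1\|\mathbf p(s_1)\|\ge c\,s_0\|\mathbf p(s_0)\|$. Since $\|\mathbf p(s_1)\|\asymp\|\mathbf x(s_1)\|^{q/2}$, condition (11) gives

$$\|\mathbf x(s_1)\|+\frac1{s_1\|\mathbf x(s_1)\|^{q/2-1}}\le C\varepsilon_0.$$

As $a>0$ just before $s_1$, Theorem 1 provides accepted indices $k_0$ with $k_0h\to s_1$ as $\alpha\to0$. For small $\alpha$ they satisfy (26) and $\omega_{k_0}\le2C\varepsilon_0$.

*Case $q\ge4$.* Choose $\varepsilon$ so that

$$\frac q{q-2}<\gamma-\varepsilon<\gamma+\varepsilon<\frac{2q}{q-2}.$$

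Since $\mu_k\asymp hf_k^{(q-2)/(2q)}$, estimate (27) gives $\omega_k\le C(k/k_0)^{-c}\omega_{k_0}$. If $\varepsilon_0$ is small enough, $\omega_k$ therefore never exceeds $\delta$ and tends to zero. By Lemma 2.2, $R_k\to\Lambda$. Summing the first relation in (25) gives $f_k=k^{-\gamma+o(1)}$.

For fixed $b>1$, sum both relations in (25) over $N\le k<bN$ and use $\mathcal E_k\sim k^2E_k/4$. As $N\to\infty$, this gives

$$\sum_{N\le k<bN}\frac{a_k}k\to\frac{\log b}\Lambda.$$

Splitting the indices into such blocks and letting $b\downarrow1$ proves the second assertion of (13).

*Case $q=2$.* Here $\mu_k=h$. If $\varepsilon_0$ is small, (27) keeps $\omega_k\le\delta$ for $k_0\le k\le\delta/(2\alpha)$. Letting $\alpha\to0$ in (27) shows that the flow converges to $0$ without reaching it. So Theorem 2 applies, and $R(s)\to\kappa$.

For an arbitrary $\varepsilon>0$, a sufficiently late contact time now supplies (26) and a small $\omega_{k_0}$ for the corresponding $\delta$. Then (27) gives (12). ∎

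**Proof of Proposition 1.** The minimizer is unique, so $\mathbf x_k\to0$ by the $O(1/k^2)$ bound. Put

$$\mathbf d_k=\mathbf x_k-\mathbf x_{k-1},\qquad K_k=\frac{\|\mathbf d_k\|^2}{2\alpha},\qquad U_k=f(\mathbf x_k)+K_k,\qquad V_k=\frac{\langle\mathbf x_k,\mathbf d_k\rangle}\alpha.$$

The momentum coefficient is $\beta_k=1-(3+o(1))/k$, and $\mathbf d_{k+1}=\beta_k\mathbf d_k-\alpha\nabla f(\mathbf y_k)$. Convexity and $\alpha<1/L$ give the standard inequality $U_{k+1}\le f(\mathbf x_k)+\beta_k^2K_k$ [2].

Since $\|\mathbf x_k\|,\|\mathbf y_k\|=O(U_k^{1/q})$, we have $K_{k+1}=K_k+o(U_k)$ and $\langle\mathbf x_k,\nabla f(\mathbf y_k)\rangle=qf(\mathbf x_k)+o(U_k)$. Hence

$$V_{k+1}=\beta_kV_k-qf(\mathbf x_k)+2K_k+o(U_k).$$

For $W_k=U_k+\frac{6V_k}{(q+2)k}$, this gives

$$W_{k+1}\le W_k-\Big(\frac{6q}{q+2}+o(1)\Big)\frac{U_k}k+O\Big(\frac{|V_k|}{k^2}\Big).$$

Let $\nu=2q/(q-2)$, which is at most $6q/(q+2)$ for $q\ge4$. From $|V_k|\le CU_k^{1/2+1/q}$ and Young's inequality, $|V_k|/k\le\varepsilon U_k+C_\varepsilon k^{-\nu}$. Thus, for large $k$,

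$$W_{k+1}\le\Big(1-\frac{\nu-C\varepsilon}k\Big)W_k+C_\varepsilon k^{-\nu-1}.$$

It follows that $W_k$, and hence $U_k$, is at most $C_\varepsilon k^{-\nu+C\varepsilon}$. Since $\varepsilon>0$ is arbitrary, the proposition follows. ∎
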